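\documentclass[a4paper,11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Nast}{\mathbb N^\ast}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\qf}{\mathfrak q}
\newcommand{\qhat}{\widehat{\mathfrak q}}
\newcommand{\qtilde}{\widetilde{\mathfrak q}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\abar}{\bar\alpha}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
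\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Quadratic functionals with unknown operator: a short proof]{A short proof of the optimal risk bound for quadratic functionals in inverse problems with partially unknown operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62G05 (primary), 62C20 (secondary)}
\keywords{Inverse problem, noisy eigenvalues, quadratic functional, truncated series estimator, minimax rate.}

\begin{document}

\begin{abstract}
We revisit Kroll's risk bound for a truncated series estimator of a quadratic functional in a Gaussian sequence model with noisy eigenvalues. We derive it from a conditional bias--variance identity and an elementary pointwise inequality for the thresholded reciprocal of an estimated eigenvalue. The argument uses no tail estimates, has explicit constants, and gives a slightly stronger bound. In particular, a rate optimal truncation parameter can be chosen independently of the noise level of the operator. The matching lower bounds are deduced from a single Cauchy--Schwarz argument.
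\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement}
Suppose that we observe
\begin{equation}\label{eqObs}
 X_j=\lambda_j\theta_j+\epsilon\xi_j
 \qquad\text{and}\qquad
 Y_j=\lambda_j+\sigma\eta_j,\qquad j\in\Nast=\{1,2,\ldots\}.
\end{equation}
Here all the $\xi_j$ and $\eta_j$ are independent $\Nc(0,1)$ variables, the numbers $\epsilon,\sigma\in(0,1)$ are known, and the sequences $\theta$ and $\lambda$ are not. For given weights $\omega$ and a given reference sequence $\tc$, the quantity to be estimated is
\[
 \qf(\theta)=\sum_{j=1}^\infty\omega_j^2(\theta_j-\tc_j)^2 .
\]
The main theorem of Kroll \cite[Theorem~3.1]{Kro19} is a non-asymptotic bound on the mean squared error of a truncated series estimator of $\qf(\theta)$. Lower bounds in the same paper show that the resulting rate is optimal. The difficulty in the theorem is that the estimator divides by an estimate of $\lambda_j^2$, which may be much smaller than $\lambda_j^2$ itself. Our aim is to show that this division can be controlled in a few lines.

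\subsection{Related work}
For direct observations, the theory of quadratic functionals goes back to \cite{BR88,DN90,Fan91}. Inverse problems with a known operator are treated in \cite{But07,BM11} and, for multiplicative errors, in \cite{NCJ24}. In model \eqref{eqObs}, the papers \cite{CH05,JS13} deal with the estimation of $\theta$, and \cite{MS17,SJ20} with testing. The test statistics of \cite{SJ20} have deterministic weights and thus avoid the random division. We know of no proof of Kroll's theorem other than the original one.

That proof splits the error into four terms and relies on three separately proved estimates for the random denominator. The hardest of them uses an auxiliary event, the fourth central moment of a non-central $\chi^2$ variable, a Gaussian tail bound, and comparisons of exponentials with powers. We need none of these steps. Instead, we keep the error of the division and the error of the thresholding together, and bound their sum for every realisation of the noise.

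Several ingredients are borrowed. The estimator, the variance formula for its numerators, and the weighted Cauchy--Schwarz step are from \cite{Kro19}. Thresholding a denominator at its noise level, and bounding the moments of the resulting reciprocal, are ideas of Neumann \cite{Neu97}; see also \cite{JS13}. Proposition~\ref{propAux} is a result of this type, and one step of its proof is a form of Peetre's inequality. For the lower bounds we use a simple case of the constrained risk inequalities of \cite{BL96,CL11}. The hypotheses to which we apply it are essentially those of \cite{Kro19}, namely Ingster's random signs \cite{IS03} and two-point constructions as in \cite{JS13}. Writing a rate as a supremum of minima is familiar from \cite{Bar02,JS13}.

\subsection{Organisation and main contributions of the paper}
Section~\ref{secMeth} recalls the setting. None of the proofs relies on a result of the papers cited above.
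\begin{itemize}
 \item Section~\ref{secUpper} proves Kroll's theorem, for the same estimator and under the same assumptions, in a slightly stronger form. The only auxiliary result is Proposition~\ref{propAux}, and the key step is inequality \eqref{eqKey}.
 \item It follows that the truncation parameter need not depend on $\sigma$ (Corollary~\ref{corRate}).
 \item Section~\ref{secLower}, which is not needed for the upper bound, completes the proof of rate optimality. The lower bounds hold for every admissible reference sequence and require no balance between bias and variance.
\end{itemize}
We do not revisit the applications to testing given in \cite{Kro19}.

\section{Methodology}\label{secMeth}

\subsection{Notation}
The symbols $\vee$ and $\wedge$ stand for maximum and minimum. The constants $C$ and $K$ are absolute, while $C(d,L)$ and $c(d,L)$ depend on $d$ and $L$ only. With the sequences $\alpha$ and $\gamma$ of Subsection~\ref{ssMinimax}, we abbreviate
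\[
 h_j=\theta_j-\tc_j,\qquad b_j=\omega_j^2\gamma_j^{-2},\qquad
 \abar_j=\alpha_j\vee\sigma,\qquad m_j=|\lambda_j|\vee\sigma .
\]

\subsection{Truncated series estimator}
Draw independent $\Nc(0,1)$ variables $\widetilde\eta_j$, independent of the data, and set $\widetilde Y_j=Y_j+\sigma\widetilde\eta_j$ and $\bar Y_j=Y_j-\sigma\widetilde\eta_j$. These two variables have law $\Nc(\lambda_j,2\sigma^2)$. Being jointly Gaussian and uncorrelated, all the $X_j$, $\widetilde Y_j$, $\bar Y_j$ are independent. Kroll's estimator with truncation parameter $k\in\Nast$ is
\[
 \qhat_k=\sum_{j=1}^k\omega_j^2\,U_jG_j,
\]
where
\[
 U_j=(X_j-\widetilde Y_j\tc_j)^2-s_j^2,\qquad
 G_j=\begin{cases}(\bar Y_j^2-2\sigma^2)^{-1}&\text{if }\bar Y_j^2\geq3\sigma^2,\\ 0&\text{otherwise,}\end{cases}
\]
and $s_j^2=\epsilon^2+2\sigma^2(\tc_j)^2$. Since $X_j-\widetilde Y_j\tc_j\sim\Nc(\lambda_jh_j,s_j^2)$, we have
\begin{equation}\label{eqU}
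 \Eb U_j=\lambda_j^2h_j^2,\qquad \var(U_j)=2s_j^4+4s_j^2\lambda_j^2h_j^2 .
\end{equation}
The factor $G_j$ estimates $\lambda_j^{-2}$, so $W_j=\lambda_j^2G_j$ should be close to $1$.

\subsection{Minimax estimation}\label{ssMinimax}
Let $\alpha,\gamma,\omega$ be positive sequences, $L>0$ and $d\geq1$. The parameter sets are
\[
 \Theta=\Big\{\theta\in\ell^2:\sum_{j=1}^\infty\gamma_j^2\theta_j^2\leq L^2\Big\},\qquad
 \Ec=\big\{\lambda\in\ell^\infty: d^{-1}\alpha_j\leq|\lambda_j|\leq d\alpha_j\text{ for all }j\big\}.
\]
The maximal risk of an estimator $\qtilde$ and the minimax risk are
\[
 \Rc(\qtilde)=\sup_{\theta\in\Theta}\sup_{\lambda\in\Ec}\Eb[(\qtilde-\qf(\theta))^2],\qquad
 \Rc^\ast=\inf_{\qtilde}\Rc(\qtilde),
\]
where randomised estimators are allowed. The following is Assumption~2.2 of \cite{Kro19}.

\begin{assumption}\label{ass}
We have $\alpha_1=\gamma_1=\omega_1=1$, and both $\alpha_j$ and $\omega_j/\gamma_j$ are non-increasing in $j$.
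\end{assumption}

\section{Minimax upper bound}\label{secUpper}

We begin with the main result, which covers every value of the truncation parameter.

\begin{theorem}\label{thmUpper}
Under Assumption~\ref{ass}, for all $k\in\Nast$ and $\theta,\tc\in\Theta$,
\begin{equation}\label{eqPoint}
\begin{split}
 \sup_{\lambda\in\Ec}\Eb[(\qhat_k-\qf(\theta))^2]
 &\leq Cd^4\sum_{j=1}^k\frac{\omega_j^4}{\abar_j^4}\big(\epsilon^4+\sigma^4(\tc_j)^4\big)\\
 &\quad+Cd^2\sum_{j=1}^k\frac{\omega_j^4}{\abar_j^2}\big(\epsilon^2+\sigma^2(\tc_j)^2+L^2\sigma^2\gamma_j^{-2}\big)h_j^2\\
 &\quad+\frac{\omega_{k+1}^4}{\gamma_{k+1}^4}\Big(\sum_{j>k}\gamma_j^2h_j^2\Big)^2 .
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eqUnif}
\begin{split}
 \Rc(\qhat_k)&\leq Cd^4\epsilon^4\sum_{j=1}^k\frac{\omega_j^4}{\abar_j^4}
 +C(d,L)\,\epsilon^2\max_{j\leq k}\frac{\omega_j^4}{\abar_j^2\gamma_j^2}\\
 &\quad+C(d,L)\,\sigma^2\max_{j\leq k}\frac{\omega_j^4}{\abar_j^2\gamma_j^4}
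 +16L^4\,\frac{\omega_{k+1}^4}{\gamma_{k+1}^4}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
 A=\sum_{j=1}^k\omega_j^2h_j^2(1-W_j),\qquad B=\sum_{j>k}\omega_j^2h_j^2 .
\]
Given $\bar Y$, the estimator is a sum of independent variables, and its conditional mean is $\qf(\theta)-A-B$ by \eqref{eqU}. Hence
\begin{equation}\label{eqIdentity}
 \Eb[(\qhat_k-\qf(\theta))^2]=\sum_{j=1}^k\omega_j^4\,\Eb[G_j^2]\var(U_j)+\Eb[A^2]+2B\,\Eb A+B^2 .
\end{equation}
Proposition~\ref{propAux} shows that $\Eb[G_j^2]\leq Km_j^{-4}$, and that both $\Eb[(1-W_j)^2]$ and $\Eb[1-W_j]$ are at most $K\sigma^2m_j^{-2}$. By \eqref{eqU} and $|\lambda_j|\leq m_j$, the sum in \eqref{eqIdentity} is therefore at most
\[
 K\sum_{j=1}^k\omega_j^4\big(2s_j^4m_j^{-4}+4s_j^2m_j^{-2}h_j^2\big).
\]
Next, $\sum_j\gamma_j^2h_j^2\leq4L^2$ and $b$ is non-increasing, so
\begin{equation}\label{eqB}
 B\leq b_{k+1}\sum_{i>k}\gamma_i^2h_i^2\leq4L^2\omega_j^2\gamma_j^{-2}\qquad\text{for every }j\leq k .
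\end{equation}
Applying the Cauchy--Schwarz inequality to $A$, and \eqref{eqB} to the cross term, we get
\begin{align*}
 \Eb[A^2]+2B\,\Eb A
 &\leq4L^2\sum_{j=1}^k\frac{\omega_j^4h_j^2}{\gamma_j^2}\,\Eb[(1-W_j)^2]
   +2B\sum_{j=1}^k\omega_j^2h_j^2\,\frac{K\sigma^2}{m_j^2}\\
 &\leq12KL^2\sigma^2\sum_{j=1}^k\frac{\omega_j^4h_j^2}{\gamma_j^2m_j^2}.
\end{align*}
Insert these bounds into \eqref{eqIdentity}, and bound $B^2$ by the first inequality in \eqref{eqB}. As $m_j\geq\abar_j/d$ and $s_j^4\leq2\epsilon^4+8\sigma^4(\tc_j)^4$, this gives \eqref{eqPoint} with $C=16K$.

To obtain \eqref{eqUnif}, note that $(\tc_j)^2\leq L^2\gamma_j^{-2}$ and $\sigma^4\abar_j^{-4}\leq\sigma^2\abar_j^{-2}$. Then sum over $j$, using $\sum_j\gamma_j^2(\tc_j)^2\leq L^2$ and $\sum_j\gamma_j^2h_j^2\leq4L^2$.
\end{proof}

The two bounds of \cite[Theorem~3.1]{Kro19} arise from \eqref{eqPoint} and \eqref{eqUnif} by enlarging the right-hand sides. One replaces $\abar_j$ by $\alpha_j$ and $\omega_{k+1}/\gamma_{k+1}$ by $\omega_k/\gamma_k$, and adds the non-negative terms
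\[
 C(d,L)\,\sigma^4\sum_{j=1}^k\frac{\omega_j^4h_j^2}{\alpha_j^4\gamma_j^2}
 \qquad\text{and}\qquad
 C(d,L)\,\sigma^4\max_{j\leq k}\frac{\omega_j^4}{\alpha_j^4\gamma_j^4},
\]
respectively.

In \eqref{eqUnif} the term in $\sigma$ stays bounded as $k$ grows, so only the terms in $\epsilon$ have to be weighed against the bias. Define
\begin{align*}
 v_k&=\Big(\epsilon^4\sum_{j=1}^k\frac{\omega_j^4}{\alpha_j^4}\Big)\vee\Big(\epsilon^2\max_{j\leq k}\frac{\omega_j^4}{\alpha_j^2\gamma_j^2}\Big),\\
 \psi_{\epsilon,\sigma}^2&=\Big(\sup_{k\in\Nast}\,(v_k\wedge b_k^2)\Big)\vee\Big(\sup_{k\in\Nast}\,b_k^2\,(1\wedge\sigma^2\alpha_k^{-2})\Big).
\end{align*}

\begin{corollary}\label{corRate}
In the setting of Theorem~\ref{thmUpper}, suppose that $b_k\to0$, and let $k_\circ=\max\{k:v_k\leq b_k^2\}$. Then $\Rc(\qhat_{k_\circ})\leq C(d,L)\,\psi_{\epsilon,\sigma}^2$.
\end{corollary}

\begin{proof}
The index $k_\circ$ exists because $v_1=\epsilon^2<b_1^2$, while $v_k\geq\epsilon^2>b_k^2$ for large $k$. The minimum $v_k\wedge b_k^2$ equals $v_{k_\circ}$ at $k=k_\circ$ and $b_{k_\circ+1}^2$ at $k=k_\circ+1$, so both numbers are at most $\psi_{\epsilon,\sigma}^2$. Now use \eqref{eqUnif} and $\sigma^2\abar_j^{-2}=1\wedge\sigma^2\alpha_j^{-2}$.
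\end{proof}

Unlike the choice in \cite[Corollary~3.2]{Kro19}, the index $k_\circ$ does not involve $\sigma$. This parallels the situation for the estimation of $\theta$ in \cite[Theorem~2.5]{JS13}.

\begin{remark}
The last term of \eqref{eqPoint} has coefficient $1$, as in the statement of \cite[Theorem~3.1]{Kro19}. The four-term splitting used there yields the coefficient $4$. Our bound on $\Eb[1-W_j]$ serves only to reach the stated value. A reader content with the coefficient $2$ may skip it and use $(A+B)^2\leq2A^2+2B^2$.
\end{remark}

\section{Minimax lower bounds}\label{secLower}

Throughout this section Assumption~\ref{ass} is in force and $\tc\in\Theta$ is arbitrary. The proofs are in Appendix~\ref{appLower}.

\subsection{Lower bounds in terms of $\epsilon$}

\begin{theorem}\label{thmEps}
For every $k\in\Nast$,
\begin{enumerate}[(a)]
 \item $8\Rc^\ast\geq\big(\epsilon^4\sum_{j=1}^k\omega_j^4\alpha_j^{-4}\big)\wedge L^4b_k^2$,
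 \item $8\Rc^\ast\geq\big(L^2\epsilon^2\omega_k^4\alpha_k^{-2}\gamma_k^{-2}\big)\wedge L^4b_k^2$.
\end{enumerate}
\end{theorem}

Theorems~4.1 and~4.2(a) of \cite{Kro19} follow by taking for $k$ the index at which the two entries of the minimum are assumed there to be comparable. Theorem~4.2(b) of that paper follows from (b) with $k=1$.

\subsection{Lower bounds in terms of $\sigma$}

\begin{theorem}\label{thmSigma}
For every $k\in\Nast$, we have $8\Rc^\ast\geq L^4b_k^2\,\big((1-d^{-1})^2\wedge\sigma^2\alpha_k^{-2}\big)$.
\end{theorem}

This contains \cite[Theorem~4.3]{Kro19} in the same way. As in the proof given there, the constant is positive only for $d>1$.

Apply Theorem~\ref{thmEps}(a) at $k$ and Theorem~\ref{thmEps}(b) at each $j\leq k$. Since $b_j\geq b_k$, this gives $8\Rc^\ast\geq(1\wedge L^4)(v_k\wedge b_k^2)$. With Theorem~\ref{thmSigma} and Corollary~\ref{corRate} we conclude that, whenever $d>1$ and $b_k\to0$, there is $c(d,L)>0$ such that
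\[
 c(d,L)\,\psi_{\epsilon,\sigma}^2\leq\Rc^\ast\leq\Rc(\qhat_{k_\circ})\leq C(d,L)\,\psi_{\epsilon,\sigma}^2
 \qquad\text{for all }\epsilon,\sigma\in(0,1).
\]

\section{Conclusion and open questions}

The risk bound for $\qhat_k$ reduces to the identity \eqref{eqIdentity} and the deterministic inequality \eqref{eqKey}. Two questions are not addressed here.
\begin{itemize}
 \item The index $k_\circ$ still depends on $\alpha$ and $\gamma$. Can \eqref{eqKey} be used to analyse a data-driven choice of $k$?
 \item Is there a matrix version of \eqref{eqKey} that covers operators whose eigenbasis is also unknown?
\end{itemize}

\appendix

\section{A general tool for lower bounds}

Let $\Pb_0$ be the law of $(X,Y)$ at a point $(\theta^0,\lambda^0)\in\Theta\times\Ec$. Let $\Pb_\mu$ be the mixture of the laws of $(X,Y)$ under a finitely supported prior $\mu$ on $\Theta\times\Ec$. The following argument is that of \cite{BL96,CL11}.

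\begin{lemma}\label{lemLower}
If $\Pb_\mu\ll\Pb_0$ and $I=\Eb_0[(\dd\Pb_\mu/\dd\Pb_0)^2]\leq e$, then $8\Rc^\ast\geq\Delta^2$, where $\Delta=\int\qf\,\dd\mu-\qf(\theta^0)$.
\end{lemma}

\begin{proof}
Let $\qtilde$ have maximal risk $R<\infty$. Any independent randomisation may be included in the data without changing $I$. By the Cauchy--Schwarz inequality,
\[
 |\Delta|\leq\Big|\int\qf\,\dd\mu-\Eb_\mu\qtilde\Big|
 +\Big|\Eb_0\Big[\frac{\dd\Pb_\mu}{\dd\Pb_0}\big(\qtilde-\qf(\theta^0)\big)\Big]\Big|
 \leq\sqrt R+\sqrt{eR}\leq\sqrt{8R}.\qedhere
\]
\end{proof}

To compute $I$, recall that the density of $\Nc(t,1)$ with respect to $\Nc(0,1)$ is $\ell_t(z)=e^{tz-t^2/2}$, and that
\begin{equation}\label{eqShift}
 \Eb[\ell_t(Z)\ell_{t'}(Z)]=e^{tt'}\qquad\text{for }Z\sim\Nc(0,1).
\end{equation}
In particular, $I\leq e$ if $\Pb_\mu$ arises from $\Pb_0$ by shifting one observation by at most its standard deviation.

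\section{Auxiliary result for the proof of Theorem~\ref{thmUpper}}

\begin{proposition}\label{propAux}
With $K=10^4$, for every $j\in\Nast$,
\begin{enumerate}[(i)]
 \item $\Eb[(1-W_j)^2]\leq K\sigma^2m_j^{-2}$,
 \item $\Eb[G_j^2]\leq Km_j^{-4}$,
 \item $\Eb[1-W_j]\leq K\sigma^2m_j^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $j$. Since $0\leq G\leq\sigma^{-2}$, all three claims are immediate if $|\lambda|\leq\sigma$. So let $m=|\lambda|>\sigma$, and measure everything in units of the threshold:
\[
 x=\frac{\lambda}{\sqrt3\,\sigma},\qquad y=\frac{\bar Y}{\sqrt3\,\sigma},\qquad z=x-y\sim\Nc(0,2/3).
\]
If $|y|<1$, then $W=0$. If $|y|\geq1$, then $W=x^2/(y^2-2/3)$, and so
\[
 |1-W|=\frac{|2/3+2yz+z^2|}{y^2-2/3}\leq\frac{|y|(1+|z|)^2}{y^2/3}.
\]
Moreover $|x|\leq|y|+|z|\leq(1\vee|y|)(1+|z|)$. In both cases, therefore,
\begin{equation}\label{eqKey}
 |1-W|\leq\frac{3(1+|z|)^2}{1\vee|y|}\leq\frac{3(1+|z|)^3}{|x|}.
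\end{equation}
Squaring and taking expectations gives (i) with the constant
\[
 K_0=27\,\Eb[(1+|z|)^6]\leq27\cdot32\,(1+\Eb[z^6])=4704 .
\]
Claim (ii) follows from $\lambda^4\Eb[G^2]=\Eb[W^2]\leq2+2K_0\leq K$.

For (iii), note that either $W=0$ or $W\geq\lambda^2/\bar Y^2\geq2-\bar Y^2/\lambda^2$. In either case
\[
 1-W\leq\bar Y^2/\lambda^2-1+2(1-W)^2 .
\]
Since $\Eb[\bar Y^2]=\lambda^2+2\sigma^2$, the right-hand side has mean at most $(2+2K_0)\sigma^2/\lambda^2$.
\end{proof}

\section{Proofs of Section~\ref{secLower}}\label{appLower}

Each proof applies Lemma~\ref{lemLower} with $\lambda^0=\alpha$.

\subsection{Proof of Theorem~\ref{thmEps}}
(a) Put
\[
 S=\sum_{j=1}^k\omega_j^4\alpha_j^{-4},\qquad D=\epsilon^2\sqrt S\wedge L^2b_k,\qquad
 \beta_j=\sqrt{D/S}\;\omega_j\alpha_j^{-2}\quad(j\leq k).
\]
Then $\sum_{j\leq k}\omega_j^2\beta_j^2=D$ and $\sum_{j\leq k}\gamma_j^2\beta_j^2\leq D/b_k\leq L^2$. Take $\theta^0=0$. Under $\mu$, let $\lambda=\alpha$ and $\theta=(\pm\beta_1,\ldots,\pm\beta_k,0,\ldots)\in\Theta$ with independent fair signs. The part of $\qf(\theta)$ that is linear in $\theta$ averages to zero, so $\Delta=D$. By \eqref{eqShift} and $\cosh t\leq e^{t^2/2}$,
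\[
 I=\prod_{j=1}^k\cosh\Big(\frac{\alpha_j^2\beta_j^2}{\epsilon^2}\Big)\leq\exp\Big(\frac{D^2}{2\epsilon^4S}\Big)\leq e .
\]
Hence $8\Rc^\ast\geq D^2$.

(b) Let $\theta^1$ have the single non-zero coordinate $\theta^1_k=\pm L/\gamma_k$, with the sign chosen so that $\theta^1_k\tc_k\leq0$. For $u\in[0,1]$ put $\theta^0=(1-u)\theta^1$. Both sequences lie in $\Theta$, and
\begin{equation}\label{eqGap}
 \qf(\theta^1)-\qf(\theta^0)=L^2b_k\,u(2-u)-2u\,\omega_k^2\theta^1_k\tc_k\geq L^2b_k\,u .
\end{equation}
Choose $u=1\wedge(\epsilon\gamma_k/(L\alpha_k))$, and let $\mu$ be the point mass at $(\theta^1,\alpha)$. Only the mean of $X_k$ changes, and it changes by $uL\alpha_k/\gamma_k\leq\epsilon$. Hence $I\leq e$ and $8\Rc^\ast\geq L^4b_k^2u^2$.\qed

\subsection{Proof of Theorem~\ref{thmSigma}}
Take $\theta^0$ and $\theta^1$ as in \eqref{eqGap}, now with $u=(1-d^{-1})\wedge(\sigma/\alpha_k)$. Let $\lambda^1\in\Ec$ agree with $\alpha$ except that $\lambda^1_k=(1-u)\alpha_k$, and let $\mu$ be the point mass at $(\theta^1,\lambda^1)$. As $\lambda^1_j\theta^1_j=\alpha_j\theta^0_j$ for all $j$, only the mean of $Y_k$ changes, and it changes by $u\alpha_k\leq\sigma$. Again $I\leq e$ and $8\Rc^\ast\geq L^4b_k^2u^2$.\qed

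\end{document}
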